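\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\wmax}{w_{\max}}

\title{An exact criterion for consistency of the empirical geodesic distance
distribution in $\beta$-models and related networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The histogram of geodesic distances is a standard summary of a network, and it is
usually computed from a single observation. We determine exactly when it is a
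consistent estimate of its expectation in the $\beta$-model, the Chung--Lu and
Norros--Reittu models, and bounded perturbations of them. No assumption is made
on the node parameters. In a $\beta$-model with a giant component, consistency
holds if and only if the edge probabilities satisfy
$\max p_{ij}^2/\sum p_{ij}^2\to0$, and consistency in the $\ell_\infty$-norm is
equivalent to consistency in total variation. The criterion can fail. Adding two
hubs of degree of order $\sqrt N$ to a sparse Erd\H{o}s--R\'enyi graph destroys
consistency, whereas adding one such hub, or a diverging number of them, does not.
When consistency fails, a snowball sample of little more than $\sqrt N$ nodes
accounts asymptotically for all of the variability of the histogram.
\end{abstract}

\noindent\textit{Keywords:} $\beta$-model, empirical distributions of graph
statistics, geodesic distances, statistical network analysis.

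\section{Introduction}

Let $X$ be an undirected simple random graph on $\cN=\{1,\dots,N\}$, $N\ge3$. Write
$d(i,j)$ for the length of a shortest path, or geodesic, from $i$ to $j$, with
$d(i,j)=\infty$ if there is no path. The empirical geodesic distance distribution
$\hF$ and its expectation $F$ are given by
\begin{equation}\label{eq:emp}
\hF_k=\binom N2^{-1}\sum_{i<j}\mathbf 1\{d(i,j)=k\},\qquad F_k=\EE\hF_k,
\qquad k\in\{1,\dots,N-1\}.
\end{equation}
Together with the degree and edgewise shared partner distributions, $\hF$ is one of
the three charts routinely used to judge the fit of a network model \cite{HGH}.

Stewart \cite{Stewart} studied when a chart of this kind, computed from one network,
is close to its expectation. The bounds in that work depend on coefficients that
measure the dependence among the indicators being averaged, and they are applied to
degrees and to shared partners. Geodesic distances appear only in the simulations.
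One simulation uses the $\beta$-model \cite{CDS}, in which edges are independent with
probabilities
\begin{equation}\label{eq:beta}
p_{ij}=\frac{e^{\theta_i+\theta_j}}{1+e^{\theta_i+\theta_j}},\qquad
\theta\in\mathbb R^N.
\end{equation}
With Gaussian $\theta_i$, the error $\|\hF-F\|_\infty$ decreases with $N$ in spite of
strong heterogeneity among the nodes \cite[Section 3.2]{Stewart}. This suggests a
question: \emph{for exactly which sequences of parameters is the empirical geodesic
distance distribution consistent?}

There are two difficulties. Each indicator in \eqref{eq:emp} may depend on the whole
graph, so one edge can alter a positive fraction of them. Also, for arbitrary
$\theta$ there is no limiting branching process from which to compute distances.
We therefore do not compute $F$. We ask instead whether two random pairs of nodes can
be joined by geodesics that have no edge in common.

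Our contributions are as follows.
\begin{enumerate}
\item We give a necessary and sufficient condition for consistency, at every edge
density and with no moment or regularity assumptions (Theorem~\ref{thm:main}).
\item We exhibit $\beta$-models in which consistency fails
(Corollary~\ref{cor:hubs}), and show that the fluctuation always originates near a
few hubs (Theorem~\ref{thm:snowball}).
\item We prove consistency for independent node weights with an arbitrary common law
and an arbitrary scaling (Corollary~\ref{cor:suff}). This covers the simulation above
and power laws of every exponent.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:theory} states the
results, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\subsection{Related work}\label{sec:related}

Earlier work on distances in such models falls into two groups. The first identifies
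typical or average distances to leading order. Examples are Chung and Lu \cite{CL},
Norros and Reittu \cite{NR}, and Bollob\'as, Janson and Riordan \cite{BJR}; see also
\cite{Idem}. Such results cannot decide our question, because a random shift by a
single step can already make $\hF$ inconsistent.

The second group resolves the law of the distance between two random nodes, which is
essentially the vector $F$. Van der Hofstad, Hooghiemstra and Van Mieghem \cite{HHM}
did this for configuration models with finite variance degrees, and \cite{HHZ,HK}
treat power laws with infinite variance. The closest work to ours is that of van den
Esker, van der Hofstad and Hooghiemstra \cite{EHH}, whose class of models includes
\eqref{eq:beta}. They assume convergent degree distributions, a bounded moment of
order greater than two, and expected degrees at most $N^\gamma$ with $\gamma<1/2$.
Loomba and Jones \cite{LJ} derive recursions that approximate the law of distances
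in general sparse models. These papers concern the law of one distance, whereas we
study the deviation of $\hF$ from $F$. Their couplings could presumably be extended to
give consistency under their hypotheses. To our knowledge, neither the failure of
consistency in the $\beta$-model nor a criterion for consistency has appeared before.

Several of our tools are borrowed. Growing balls from two nodes until they meet is
the method of the papers above, and the use of a leading eigenvector follows the
multitype analysis of \cite{BJR}. Bounding a covariance by the probability that paths
intersect is a standard use of the inequality of van den Berg and Kesten \cite{BK}.
Lemma~\ref{lem:window} is an auxiliary tightness statement of the kind proved in
\cite{HHM,EHH,HHZ,HK} under their hypotheses. Our proof of it is in the spirit of
Dekking and Host \cite{DH}.

\section{Theoretical results}\label{sec:theory}

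Section~\ref{sec:tools} introduces the models and the estimates on which the proofs
rest. The main results are in Section~\ref{sec:main}, followed by applications in
Section~\ref{sec:app} and a discussion of the conditions in Section~\ref{sec:disc}.

\subsection{Models, balls and geodesics}\label{sec:tools}

We consider a sequence of models indexed by $N\to\infty$, and usually suppress the
index. We write ``whp'' for ``with probability tending to one''.

\begin{definition}\label{def:model}
The models are \emph{approximately rank-one} if edges are independent and there are a
constant $\kappa\in(0,1]$, not depending on $N$, and weights $w_1,\dots,w_N>0$,
depending on $N$ in any way, such that
\begin{equation}\label{eq:model}
\frac{\kappa w_iw_j}{1+\kappa w_iw_j}\le p_{ij}\le w_iw_j,\qquad i\ne j.
\end{equation}
\end{definition}

This is assumed throughout, and we put $p_{ii}=0$. It holds with $\kappa=1$ for the
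$\beta$-model, where $w_i=e^{\theta_i}$, for the Chung--Lu model
$p_{ij}=\min\{1,w_iw_j\}$, and for the Norros--Reittu model $p_{ij}=1-e^{-w_iw_j}$. It
also holds if arbitrary uniformly bounded terms, such as block or covariate effects,
are added to the log-odds in \eqref{eq:beta}.

Let $w(A)=\sum_{i\in A}w_i$, $\wmax=\max_iw_i$ and $\nu=\sum_iw_i^2$. The mean expected
degree is at most $w(\cN)^2/N\le\nu$. For disjoint $A,B\subset\cN$, \eqref{eq:model}
gives
\begin{equation}\label{eq:noedge}
\PP(\text{no edge joins $A$ and $B$})\le\frac1{1+\kappa\,w(A)w(B)}.
\end{equation}
Let $U,V,U',V'$ be independent uniform nodes, independent of $X$. We call them roots.

\begin{definition}\label{def:Lambda}
Define
\[
\chi=\PP(d(U,V)<\infty),\qquad \eta=\max_{i<j}p_{ij}(1-p_{ij}),\qquad
Q=\sum_{i<j}p_{ij}^2,\qquad \Lambda_N=\frac{\chi\,\eta}{1+Q}.
\]
\end{definition}

Every sequence of models has a subsequence along which either $\chi\to0$ or one of two
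regimes holds:
\[
\text{(I)}\quad \nu\text{ is bounded and }\liminf\chi>0;\qquad\qquad
\text{(II)}\quad \nu\to\infty.
\]

An edge that is almost certain to be present should not count as a source of
dependence. To express this, we generate $X$ as the union of three independent
\emph{layers}, each with edge probabilities $1-(1-p_{ij})^{1/3}$. The layers form a
multigraph with the same distances as $X$. Let $\cE$ be the event that $d(U,V)$ and
$d(U',V')$ are finite but the two pairs cannot be joined by edge-disjoint geodesics of
this multigraph. Put $\hG_k=\PP(d(U,V)\le k\mid X)$, so that
$\hF_k=\frac N{N-1}(\hG_k-\hG_{k-1})$.

\begin{lemma}\label{lem:bk}
For every $k\ge0$, $\Var\hG_k\le\PP(\cE)$.
\end{lemma}

We measure balls by their weight. For a node $u$ and $s>0$, let $R_u(s)$ be the least
$r\ge0$ such that the ball of radius $r$ about $u$ has weight at least $s$, with
$R_u(s)=\infty$ if there is no such $r$. Let $B_u(s)$ be the ball of radius $R_u(s)$,
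where a ball of infinite radius is the component of $u$. Its interior and its sphere
are
\[
I_u(s)=\{a:d(u,a)<R_u(s)\},\qquad S_u(s)=B_u(s)\setminus I_u(s).
\]
Then $w(I_u(s))<s$, and all neighbours of $I_u(s)$ lie in $B_u(s)$.

\begin{lemma}\label{lem:sep}
If $s,s'>0$ and $ss'\le1/2$, then
\[
\PP\big(d(U,V)<R_U(s)+R_V(s')\big)\le2ss'+\frac{1+s/s'+s'/s}N.
\]
\end{lemma}

\begin{lemma}\label{lem:growth}
In regime (II) the following statements hold, with (a) valid for every $\lambda>1$. In
regime (I) the weights can be changed by bounded factors, and $\kappa$ reduced, so that
\eqref{eq:model} is preserved and the statements hold, with (a) valid for some
$\lambda>1$.
\begin{enumerate}
\item[(a)] For each fixed $s>0$, $R_U(\lambda s)\le R_U(s)+1$ whp.
\item[(b)] There is $c_0>0$ such that, for each fixed $s>0$, whp either
$R_U(s)=\infty$ or $w(S_U(s))\ge c_0s$.
\item[(c)] For all $s,\epsilon>0$ there is an integer $t\ge1$ with
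$\limsup\PP(d(U,V)>R_U(s)+R_V(s)+t)\le\epsilon$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:window}
In either regime, for every $\epsilon>0$ there are a constant $t$ and integers $k_N$
with
\[
\limsup\PP\big(d(U,V)<\infty,\ d(U,V)\notin[k_N,k_N+t]\big)\le\epsilon.
\]
\end{lemma}

The last lemma says that, in regime (I), two typical geodesics can merge and separate
only at hubs.

\begin{lemma}\label{lem:merge}
In regime (I), let $H\subset\cN$ be deterministic with $\max_{a\notin H}w_a\to0$, and
let $K_N\to\infty$. Then the following holds whp. Whenever a geodesic $\gamma$ from $U$
to $V$ meets a geodesic $\gamma'$ from $U'$ to $V'$, the first and last nodes of
$\gamma'$ on $\gamma$ belong to $H$ and are at distance at most $K_N$.
\end{lemma}

\subsection{A necessary and sufficient condition for consistency}\label{sec:main}

\begin{theorem}\label{thm:main}
For every sequence of approximately rank-one models, the following are equivalent:
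\begin{enumerate}
\item[(i)] $\Lambda_N\to0$;
\item[(ii)] $\EE\|\hF-F\|_1\to0$;
\item[(iii)] $\|\hF-F\|_\infty\to0$ in probability.
\end{enumerate}
All three hold if $\nu\to\infty$.
\end{theorem}

We call $\hF$ \emph{consistent} when these statements hold. Thus consistency fails
exactly when, along a subsequence, a positive fraction of pairs is connected, some edge
has probability bounded away from $0$ and $1$, and $\sum p_{ij}^2$ stays bounded. The
theorem remains true if the proportion of disconnected pairs is appended to $\hF$, since
its error is at most $\|\hF-F\|_1$.

Only bounded $\nu$ allows inconsistency, and the next result locates its source. Let
$\cG_K$ be the information in a snowball sample that records the neighbours of every
node within distance $K$ of the $K$ heaviest nodes, ties in weight being broken by
label.

\begin{theorem}\label{thm:snowball}
If $\nu$ is bounded, then for every $K_N\to\infty$ with $K_N\le N$,
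\[
\EE\big\|\hF-\EE[\hF\mid\cG_{K_N}]\big\|_1\to0.
\]
The expected number of nodes sampled in $\cG_K$ is at most
$K+\nu(1+\nu)^K\sqrt{KN}$.
\end{theorem}

\subsection{Applications to $\beta$-models and random weights}\label{sec:app}

For the $\beta$-model, the criterion takes the form of Noether's condition for linear
rank statistics.

\begin{corollary}\label{cor:beta}
In $\beta$-models with $\liminf\chi>0$, the distribution $\hF$ is consistent if and only
if
\[
\max_{i<j}p_{ij}^2\Big/\sum_{i<j}p_{ij}^2\to0.
\]
\end{corollary}

\begin{corollary}\label{cor:suff}
In approximately rank-one models, $\hF$ is consistent if the mean expected degree
diverges, or if $\max p_{ij}\to0$. Moreover, let $W_1,W_2,\dots$ be independent with any
common law on $(0,\infty)$. For almost every realization of $(W_i)$, held fixed, $\hF$ is
consistent for the weights $w_i=a_NW_i$, whatever the scales $a_N>0$.
\end{corollary}

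The $\beta$-model simulation of \cite{Stewart}, conditional on its parameters, is the
case of log-normal $W_i$ and $a_N=N^{-\alpha}$. No simulation with weights generated in
this way could display the following asymptotic behaviour.

\begin{corollary}\label{cor:hubs}
In the $\beta$-model, give $m_N\le N/2$ nodes the parameter $b_N$, and all other nodes
the parameter $\frac12\log(2/N)$. Then $\hF$ is inconsistent if $m_N=2$ and $b_N$ is
bounded. It is consistent if $m_N=2$ and $b_N\to+\infty$ or $b_N\to-\infty$. It is also
consistent if $b_N$ is bounded and either $m_N=1$ or $m_N\to\infty$.
\end{corollary}

In the inconsistent case each hub has degree of order $\sqrt N$, so the hubs touch a
vanishing fraction of the edges. The degree distribution is consistent, by
\cite[Corollary 2]{Stewart}. Nevertheless, the single edge between the hubs changes the
distance of a positive fraction of all pairs.

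\subsection{Discussion of the conditions}\label{sec:disc}

Theorem~\ref{thm:main} settles, for these models, when the covariance condition of
\cite{Stewart} holds for geodesic distances. With $M=\binom N2$, the coefficient
$\mathcal C_N$ of \cite[Definition 1]{Stewart} satisfies
$\EE\|\hF-F\|_2^2=\mathcal C_N/M+O(1/M)$. Since
$\|\hF-F\|_\infty^2\le\|\hF-F\|_2^2\le\|\hF-F\|_1$, we have $\mathcal C_N=o(M)$ if and
only if $\Lambda_N\to0$.

Independence of the edges would not suffice without \eqref{eq:model}. Split the nodes
into halves, with $p_{ij}=1/2$ within halves and $p_{ij}=N^{-2}$ between them. Then
$\Lambda_N\to0$. Each half has diameter two whp, and the number of edges between the
halves is asymptotically Poisson with mean $1/4$. So $\hF_1+\dots+\hF_5$ is close to
$1/2$ or equal to $1$, each with probability bounded away from zero.

\section{Conclusions}\label{sec:conc}

In the $\beta$-model and its relatives, the empirical geodesic distance distribution is
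consistent except in one situation: a sparse graph with a giant component in which
$\sum p_{ij}^2$ is bounded and the edge between two hubs is uncertain. There, one network
does not determine the expected histogram, however large it is, and simulated
goodness-of-fit envelopes need not shrink. Conditioning on the neighbourhoods of the hubs
removes the extra variability. Our results give no rate of convergence, and they assume
independent edges. We leave open whether a similar criterion holds for weakly dependent
edges.

\section*{Appendix: Proofs of theoretical results}

The letters $c,C$ denote positive constants that do not depend on $N$ and may change from
line to line. Thresholds such as $s$, $\delta$ and $T$ are fixed before $N\to\infty$.
After the proof of Lemma~\ref{lem:growth}, arguments in regime (I) use the weights that
it provides.

We use two classical inequalities for finitely many independent Bernoulli variables.
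\emph{Harris' inequality} \cite{Harris} states that decreasing functions are
nonnegatively correlated. The \emph{BK inequality} \cite{BK} states that, for increasing
events $A$ and $B$, the probability that $A$ and $B$ are guaranteed by disjoint sets of
variables equal to one is at most $\PP(A)\PP(B)$.

We also use two facts about exploration. First, the event $\{I_u(s)=A\}$ depends only on
the pairs with an endpoint in $A$, and on this event those pairs determine $R_u(s)$ and
$S_u(s)$. For the roots $x$ under consideration, let $I=\bigcup_xI_x(s)$. Let $\cF(s)$ be
generated by the roots, their interiors, and the states in $X$ of the pairs with an
endpoint in $I$. Given $\cF(s)$, the remaining, \emph{unexplored}, pairs are independent
and have their original laws, in each layer.

Second, given the spheres about $U$ up to radius $r$, the expected weight of the next
sphere is at most $\nu$ times the weight of the sphere of radius $r$. Summing over
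$r<R_U(s)$ gives $\EE w(B_U(s))\le\EE w_U+\nu s$. Continuing for $j\ge0$ further steps,
we obtain
\begin{equation}\label{eq:upper}
\EE\,w\big(\text{ball of radius $R_U(s)+j$ about $U$}\big)
\le(1+\nu)^j\big(\sqrt{\nu/N}+\nu s\big).
\end{equation}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{lem:bk}}]
We have $\EE\hG_k^2=\PP(d(U,V)\le k,\ d(U',V')\le k)$. Given the roots, both events are
increasing in the layer variables. If both occur and $\cE$ does not, they occur on
disjoint sets of variables. Applying the BK inequality and averaging over the roots gives
$\EE\hG_k^2\le(\EE\hG_k)^2+\PP(\cE)$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{lem:sep}}]
If $w_V\ge s'$, then $R_V(s')=0$ and the event says that $V\in I_U(s)$. This set has fewer
than $s/s'$ nodes of weight at least $s'$. This case, the symmetric one, and the case
$U=V$ account for the second term of the bound.

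Now fix $u\ne v$ with $w_u<s$ and $w_v<s'$, so that both radii are at least one. If
$d(u,v)<R_u(s)+R_v(s')$, then a geodesic from $u$ to $v$ has consecutive nodes
$a\in I_u(s)$ and $b\in I_v(s')$, in this order. Deleting the edge $ab$ leaves $d(u,a)$
and $d(b,v)$ unchanged and cannot decrease either radius. Hence $a\in I_u(s)$ and
$b\in I_v(s')$ still hold after the deletion. Since $p_{ab}\le w_aw_b\le1/2$, the
probability of the event is at most
\[
\sum_{\substack{a\ne b\\ w_a<s,\ w_b<s'}}\frac{p_{ab}}{1-p_{ab}}\,
\PP\big(X_{ab}=0,\ a\in I_u(s),\ b\in I_v(s')\big)
\le2\,\EE\big[w(I_u(s))\,w(I_v(s'))\big]\le2ss'.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{lem:growth}}]
\emph{Choice of weights in regime (I).}
Choose a node $v$ such that the numbers $\tau_i=\PP(d(i,v)<\infty)$ have sum at least
$\chi N$. For $i\ne v$, conditioning on the graph $X-i$ and using Harris' inequality
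gives
\[
1-\tau_i=\EE\prod_{j\ne i}\big(1-p_{ij}\mathbf 1\{j\text{ is connected to }v
\text{ in }X-i\}\big)\ge\prod_j(1-p_{ij}\tau_j).
\]
Let $L=\{i:w_i\le A/\sqrt N\}$ for a constant $A$. For $i\in L$ we have
$\max_jp_{ij}\le A\sqrt{\nu/N}$. So, uniformly in $i\in L\setminus\{v\}$,
\[
\tau_i+\tau_i^2/2\le-\log(1-\tau_i)\le(1+o(1))\sum_jp_{ij}\tau_j.
\]
Multiply by $\tau_i$ and sum. We have $|L^c|\le\nu N/A^2$, $w(L^c)\le\nu\sqrt N/A$ and
$w(\cN)\le\sqrt{\nu N}$, while $\sum_i\tau_i^3\ge\chi^3N$ by Jensen's inequality.
Therefore
\[
\sum_{i,j\in L}p_{ij}\tau_i\tau_j\ge\sum_{i\in L}\tau_i^2
+N\Big(\frac{\chi^3}2-\frac\nu{2A^2}-\frac{\nu^{3/2}}A-o(1)\Big).
\]
For $A$ large enough, the largest eigenvalue $\rho$ of $(p_{ij})_{i,j\in L}$ is thus at
least $1+\chi^3/4$ for all large $N$.

Let $\psi$ be a nonnegative unit eigenvector for $\rho$, extended to all $i\in\cN$ by
$\rho\psi_i=\sum_{j\in L}p_{ij}\psi_j$. With $\zeta=\sum_{j\in L}w_j\psi_j$, we have
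$1\le\rho\le\zeta^2\le\nu$. By \eqref{eq:model},
\[
\frac\kappa{1+\nu}\,w_i\big(\zeta-A/\sqrt N\big)\le\rho\psi_i\le w_i\zeta.
\]
So $\psi_i/w_i$ lies between two positive constants. Replace $w$ by a constant multiple
of $\psi$ that dominates $w$, and reduce $\kappa$ accordingly. Then \eqref{eq:model}
holds, $\nu$ is still bounded, and
\begin{equation}\label{eq:eigen}
\sum_{j\in L}p_{ij}w_j=\rho\,w_i\quad(i\in\cN),\qquad\max_{j\in L}w_j\to0,
\qquad\liminf\rho>1.
\end{equation}

\emph{Part (a) when $\wmax$ is bounded.}
Fix $1<\lambda<\lambda'$, with $\lambda'<\liminf\rho$ in regime (I), and fix $\alpha>0$.
For large $N$, every set $D$ with $w(D)<\lambda s$ and every $a\in D$ satisfy
\begin{equation}\label{eq:drift}
\sum_{j\notin D}p_{aj}\big(1-e^{-\alpha w_j}\big)\ge\alpha\lambda'w_a.
\end{equation}
Indeed, in regime (I) the terms with $j\in L$ contribute at least
$(1-o(1))\alpha w_a(\rho-\lambda s\max_{j\in L}w_j)$, by \eqref{eq:eigen}. In regime (II)
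the sum is at least $cw_a\sum_{j\notin D}w_j^2\ge cw_a(\nu-\lambda^2s^2)$.

Run a breadth-first search from $U$. Let $D$ be the set of discovered nodes and
$D_0\subset D$ the set of processed nodes. Processing a node adds it to $D_0$ and adds
its undiscovered neighbours to $D$. Stop when $w(D_0)\ge s$, when $w(D)\ge\lambda s$, or
when $D_0=D$. By \eqref{eq:drift}, $\exp(\alpha\lambda'w(D_0)-\alpha w(D))$ is a
supermartingale with initial value at most one. If $R_U(\lambda s)>R_U(s)+1$, the search
stops with $w(D_0)\ge s$ and $w(D)<\lambda s$. This has probability at most
$e^{-\alpha s(\lambda'-\lambda)}$, and $\alpha$ is arbitrary.

\emph{Part (a) when $\wmax\to\infty$.}
Let $h$ be a heaviest node, and suppose that $w_h\ge\lambda s$. If
$R_U(\lambda s)>R_U(s)+1$, then $d(U,h)>R_U(s)+1$. So the ball $B_U(s)$, computed in
$X-h$, has weight at least $s$ and no edge to $h$. By \eqref{eq:noedge}, this has
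probability at most $1/(1+\kappa s\wmax)\to0$. By passing to subsequences, the two cases
prove (a).

\emph{Part (b).}
Let $\mu=\sqrt\lambda$, and suppose that $R_U(s)<\infty$. If $w(I_U(s))<s/\mu$, then
$w(S_U(s))\ge(1-1/\mu)s$. Otherwise $R_U(s/\mu)\le R_U(s)-1$. By (a), whp this implies
$R_U(\mu s)\le R_U(s)$, and hence $w(S_U(s))\ge(\mu-1)s$. Take $c_0=1-1/\mu$.

\emph{Part (c).}
Let $T>s$. If $d(U,V)>R_U(T)+R_V(T)+1$, then both radii are finite, the balls $B_U(T)$
and $B_V(T)$ are disjoint, and no edge joins their spheres. For disjoint balls, the pairs
between the spheres are unexplored in $\cF(T)$. By (b) and \eqref{eq:noedge}, the event
has probability at most $1/(1+\kappa c_0^2T^2)+o(1)$. Take $T$ large, and note that (a)
gives $R_U(T)\le R_U(s)+\lceil\log_\lambda(T/s)\rceil$ whp, and likewise for $V$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{lem:window}}]
Fix $\epsilon\in(0,1)$ and an integer $m$ with $(1-\epsilon/4)^m\le\epsilon$. Put
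\[
\delta=\sqrt{\epsilon^3/(8m)},\qquad T=2m/(\kappa\epsilon),
\]
and write $R_u,I_u,B_u$ for the quantities at threshold $\delta$. We shall find a constant
$t$ and integers $r=r_N$ such that
\begin{equation}\label{eq:Rwindow}
\PP\big(R_U<\infty,\ R_U\notin[r,r+t+1]\big)\le5\epsilon+o(1).
\end{equation}
This suffices. By Lemmas~\ref{lem:sep} and \ref{lem:growth}(c), there is $t'$ such that
$R_U+R_V\le d(U,V)\le R_U+R_V+t'$ with probability at least $1-2\epsilon-o(1)$. The lemma
then follows with $12\epsilon$ in place of $\epsilon$.

If $\PP(R_U<\infty)<\epsilon$, take $r=0$. Otherwise let $r$ be the least integer with
$\PP(R_U\le r)\ge\epsilon$, so that $\PP(R_U<r)<\epsilon$. Let $w_*$ be the
$\lceil\epsilon N/4\rceil$-th largest weight.

\emph{Step 1: among $m$ random nodes, one has a small radius.}
Let $Z=\{z:R_z\le r\}$, so that $\EE|Z|\ge\epsilon N$. The event $z\in Z$ is increasing,
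and when it occurs it is guaranteed by the edges with an endpoint in $I_z$. These edge
sets are disjoint for $u$ and $v$ if $d(u,v)\ge R_u+R_v$. As in Lemma~\ref{lem:bk}, the BK
inequality and Lemma~\ref{lem:sep} give $\Var(|Z|/N)\le2\delta^2+3/N$. Hence
$\PP(|Z|<\epsilon N/2)\le\epsilon+o(1)$.

Let $z_1,\dots,z_m$ be further independent uniform nodes. Call $z_i$ \emph{good} if
$z_i\in Z$, $w_{z_i}\le w_*$ and $B_{z_i}\cap I_U=\emptyset$. Fewer than $\epsilon N/4$
nodes are heavier than $w_*$. Using Lemma~\ref{lem:sep} for the last requirement, we get
\begin{equation}\label{eq:good}
\PP(\text{no $z_i$ is good})\le\epsilon+(1-\epsilon/4)^m+2m\delta^2+o(1)
\le3\epsilon+o(1).
\end{equation}

\emph{Step 2: the spheres about $U$ soon die out or become heavy.}
Let $\sigma$ be the first radius at which the sphere about $U$ is empty or has weight at
least $Tw_*$. Fix $t$ and $j<t$, and condition on the spheres up to radius $j$, on the
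event $\sigma>j$. Let $x$ be the weight of the last sphere.

If $NxTw_*\le1/2$, then with probability at least $1/2$ the next sphere has no node of
weight below $Tw_*$, in which case $\sigma=j+1$. Otherwise, by \eqref{eq:noedge}, each node
outside the current ball with weight at least $w_*$ joins the next sphere, independently,
with probability at least $\kappa/(4NT)$. There are at least
$\epsilon N/4-tT\ge\epsilon N/8$ such nodes for large $N$. By the Poisson limit of the
binomial law, at least $T$ of them join with probability at least $c$, where
$c\in(0,1/2]$ does not depend on $t$. Again $\sigma=j+1$. Thus
$\PP(\sigma>t)\le(1-c)^t$ for large $N$, and we choose $t$ to make this at most
$\epsilon$.

\emph{Step 3: a heavy sphere does at least as well as the $m$ nodes.}
Let $B^*$ and $S^*$ be the ball and sphere of radius $\sigma$ about $U$. Let $\cA$ be the
event that $w(B^*)<\delta$ and $S^*\ne\emptyset$. Off $\cA$, either $R_U\le\sigma$ or
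$R_U=\infty$. So \eqref{eq:Rwindow} follows once we show that
\begin{equation}\label{eq:step3}
\PP(\cA,\ R_U>\sigma+r+1)\le3\epsilon+o(1).
\end{equation}
On $\cA$ we have $B^*\subset I_U$ and $w(S^*)\ge Tw_*$.

Suppose first that $mw_*\wmax\ge1/2$. Then $\wmax\ge(2m)^{-1/2}\ge\delta$, so on $\cA$ a
heaviest node lies outside $B^*$. It is adjacent to $S^*$, giving $R_U\le\sigma+1$, except
with conditional probability at most $1/(\kappa Tw_*\wmax)\le\epsilon$.

Now suppose that $mw_*\wmax<1/2$. Put $Y=\{z_i:w_{z_i}\le w_*\}\setminus B^*$ and
$O=\cN\setminus(B^*\cup Y)$. For $\Gamma\subset O$, let $f(\Gamma)$ be the weight of the
nodes within distance $r-1$ of $\Gamma$ in the graph induced on $O$, with $f=0$ if $r=0$.
Let $\Gamma_S$ and $\Gamma_Y$ be the sets of neighbours in $O$ of $S^*$ and of $Y$.
Condition on the spheres up to radius $\sigma$, on the $z_i$, and on the graph induced on
$O$. Each of the two sets then includes the nodes of $O$ independently. On $\cA$, for
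$a\in O$,
\[
\PP(a\notin\Gamma_S)\le\frac1{1+2mw_*w_a}\le1-mw_*w_a\le\PP(a\notin\Gamma_Y).
\]
Since $f$ is increasing, $f(\Gamma_S)$ stochastically dominates $f(\Gamma_Y)$.

If $\cA$ occurs and $z=z_i$ is good, then $z\in Y$ and $B_z\subset Y\cup O$. Each node of
$B_z\setminus Y$ is reached from $z$ by a path in $B_z$ of length at most $r$, and this
path stays in $O$ after its last visit to $Y$. So $f(\Gamma_Y)\ge\delta-mw_*$. On the other
hand, if $f(\Gamma_S)\ge\delta-mw_*$, then the ball of radius $\sigma+r$ about $U$ has
weight at least $Tw_*+\delta-mw_*\ge\delta$. Therefore
\[
\PP(\cA,\ R_U>\sigma+r)\le\PP\big(\cA,\ f(\Gamma_S)<\delta-mw_*\big)
\le\PP\big(\cA,\ f(\Gamma_Y)<\delta-mw_*\big),
\]
and \eqref{eq:good} gives \eqref{eq:step3}.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Lemma \ref{lem:merge}}]
Fix $\epsilon\in(0,1/2)$, put $\delta=\sqrt\epsilon$, and write $R_x=R_x(\delta)$ for each
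root $x$. Take $t$ from Lemma~\ref{lem:growth}(c) for the threshold $\delta$. Then fix
$s<\delta$ so small that $(1+\nu)^t\nu s\le\epsilon\delta$ for all $N$, and put
$t'=\lceil\log_\lambda(\delta/s)\rceil$. By Lemmas~\ref{lem:sep} and \ref{lem:growth} and
by \eqref{eq:upper}, the following hold with probability at least $1-C\epsilon-o(1)$, where
$C$ is an absolute constant:
\begin{itemize}
\item $d(x,x')\ge R_x+R_{x'}$ for each of the six pairs of roots;
\item $d(U,V)\le R_U+R_V+t$ and $d(U',V')\le R_{U'}+R_{V'}+t$;
\item $R_x(s)+t<R_x\le R_x(s)+t'$ for each root with $R_x(s)<\infty$.
\end{itemize}
Assume these, and let $\gamma$ and $\gamma'$ meet. All radii are then finite. For a common
node $a$, put $y_x=d(x,a)-R_x$. Any two of these four numbers have a nonnegative sum, while
$y_U+y_V\le t$ and $y_{U'}+y_{V'}\le t$. Hence $2y_U\ge-y_{U'}-y_{V'}\ge-t$, and similarly
for the other roots. It follows that
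\[
-t/2\le y_x\le3t/2\qquad\text{for every root }x.
\]
In particular, any two common nodes are within distance $2t\le K_N$ along $\gamma$. Also
$R_x(s)<d(x,a)\le R_x(s)+\ell$, where $\ell=2t+t'$. So $a$ lies outside
$B=\bigcup_xB_x(s)$, and $w(B)<4\delta$.

Let $a$ be the first node of $\gamma'$ on $\gamma$. The paths from $a$ along $\gamma$ to
$U$, along $\gamma$ to $V$, and along $\gamma'$ to $U'$ are edge-disjoint. Stop each at its
first node in $B$. Each stopped path has length between $1$ and $\ell$. It avoids the
interiors $I_x(s)$, whose neighbours all lie in $B$, so it uses only pairs that are
unexplored in $\cF(s)$. Given $\cF(s)$ with $w(B)<4\delta$, the expected number of such
triples of paths with $a\notin H$ is at most
\[
\sum_{a\notin H}\Big(w_a\,w(B)\sum_{j=0}^{\ell-1}\nu^j\Big)^3
\le\big(4\delta(1+\nu)^\ell\big)^3\,\nu\max_{a\notin H}w_a\to0.
\]
The last node is treated in the same way, with $V'$ in place of $U'$. Finally, let
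$\epsilon\to0$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:main}}]
Clearly (ii) implies (iii). We first show that (ii) holds if $\Lambda_N\to0$ or
$\nu\to\infty$. It is enough to treat a subsequence of each subsequence. If $\chi\to0$,
then $\EE\|\hF-F\|_1\le2\sum_kF_k\le2\chi\to0$. In regimes (I) and (II),
Lemmas~\ref{lem:bk} and \ref{lem:window} give
\begin{equation}\label{eq:l1}
\EE\|\hF-F\|_1\le3(t+1)\sqrt{\PP(\cE)}+3\epsilon+o(1),
\end{equation}
where $t$ depends on $\epsilon$. So it suffices to show that $\PP(\cE)\to0$.

\emph{Sufficiency in regime (I).}
Here $Q\le\nu^2$ is bounded, so $\Lambda_N\to0$ means $\eta\to0$. Also $\eta>0$ for large
$N$, since otherwise every $p_{ij}$ would equal one. Let $H=\{i:w_i\ge\eta^{1/4}\}$. For
distinct $i,j\in H$ and large $N$, we have $p_{ij}\ge c\sqrt\eta>2\eta$. This forces
$p_{ij}>1/2$ and $1-p_{ij}\le2\eta$. Hence $\binom{|H|}2\le4Q$, and whp every pair in $H$
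is joined in all three layers.

Suppose that two geodesics $\gamma$ and $\gamma'$ meet. By Lemma~\ref{lem:merge}, whp the
first and last nodes of $\gamma'$ on $\gamma$ lie in $H$. They are then equal or adjacent,
so they are equal or consecutive on $\gamma'$. The geodesics therefore use at most one
common pair of nodes, and they can cross it in different layers. Thus $\PP(\cE)\to0$.

\emph{Sufficiency in regime (II).}
Fix $\epsilon\in(0,1/2)$, put $\delta=\sqrt\epsilon$, and write $R_x,I_x,S_x,B_x$ for the
quantities at threshold $\delta$. Choose $T>\delta$ with
$3(1+\kappa c_0\delta(T-\delta))^{-1/3}\le\epsilon$. Let $\cA\in\cF(\delta)$ be the event
that all four radii are finite, that $w(S_x)\ge c_0\delta$ for every root, and that
$I_x\cap B_{x'}=\emptyset$ for any two of the roots. By Lemmas~\ref{lem:sep} and
\ref{lem:growth}(b), $\PP(\cE\setminus\cA)\le12\epsilon+o(1)$.

On $\cA$ we have $d(U,V)=R_U+R_V+d(S_U,S_V)$. A \emph{bridge} for $(U,V)$ is a path of the
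multigraph from $S_U$ to $S_V$ that has length $d(S_U,S_V)$ and avoids $I=\bigcup_xI_x$. A
bridge extends to a geodesic using edges that join $I_U$ to $B_U$ or $I_V$ to $B_V$. On
$\cA$, edge-disjoint bridges for the two pairs therefore extend to edge-disjoint geodesics.

We claim that, given $\cF(\delta)$ and on $\cA$, one of the following holds with
probability at least $1-\epsilon-o(1)$:
\begin{enumerate}
\item[(1)] there is a bridge of length zero;
\item[(2)] there are three edge-disjoint bridges of length at most two;
\item[(3)] there is a bridge of length one, and $w(B_U),w(B_V)<T$.
\end{enumerate}
If $S_U$ and $S_V$ meet, then (1) holds, so assume that they are disjoint. If one of the
balls has weight at least $T$, then $w(S_U)w(S_V)\ge c_0\delta(T-\delta)$. By
\eqref{eq:noedge}, each of the three layers then contains an edge between the spheres,
except with probability at most $\epsilon$ in total. This gives (2).

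If both balls have weight below $T$, consider the nodes $z\notin I\cup B_U\cup B_V$. In a
given layer they are joined to both spheres independently, with probabilities at least
$\varphi(w_z)^2$, where $\varphi(x)=1-(1+\kappa c_0\delta x)^{-1/3}$. The ratio of
$-\log(1-\varphi(x)^2)$ to $\log(1+x^2)$ is positive and continuous on $(0,\infty)$, and
has positive limits at both ends. So it is at least some $c>0$, and the probability that no
such node is joined to both spheres is at most
\[
\prod_z(1+w_z^2)^{-c}\le\big(1+\nu-(2T+2\delta)^2\big)^{-c}\to0.
\]
Thus whp each layer contains a path of length two between the spheres that avoids $I$. This
gives (3) if an edge joins the spheres, and (2) otherwise. The claim is proved, and it
applies equally to $(U',V')$.

If one pair is in case (1) or (2) and the other is in any of the three cases, then there
are edge-disjoint bridges. If both are in case (3) and their bridges coincide, then $S_U$
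meets $S_x$ for some $x\in\{U',V'\}$, and so
\[
d(U,x)\le R_U+R_x\le R_U(T)+R_x(T)-2.
\]
By Lemma~\ref{lem:growth}(a) with $\lambda=T^2/\epsilon$, we have
$R_x(T)\le R_x(\epsilon/T)+1$ whp. Then $d(U,x)<R_U(T)+R_x(\epsilon/T)$, which has
probability at most $2\epsilon+o(1)$ by Lemma~\ref{lem:sep}. Altogether
$\PP(\cE)\le18\epsilon+o(1)$, and $\epsilon$ is arbitrary.

\medskip
It remains to show that (iii) implies (i). Suppose that (i) fails, and pass to a
subsequence with $\chi\ge c$, $\eta\ge c$ and $Q\le C$.

\emph{Necessity, step 1: if $\chi\ge c$ and $Q\le C$, then $\nu$ is bounded.}
A node that is connected to another node is not isolated. So
$\chi\le(1+2\sum_{i<j}p_{ij})/N$, and for large $N$,
\begin{equation}\label{eq:edges}
\sum_{i<j}p_{ij}\ge cN.
\end{equation}
By \eqref{eq:model}, $p_{ij}\ge(\kappa/2)\min\{1,w_iw_j\}$, whence
$\sum_{i<j}\min\{1,w_iw_j\}^2\le C$. Let $J$ consist of a heaviest node and all $j$ with
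$\wmax w_j\ge1$. Then $|J|\le C$ and $\sum_{j\notin J}w_j^2\le C/\wmax^2$. By the
Cauchy--Schwarz inequality,
\[
\sum_{i<j}p_{ij}\le|J|\sqrt{NQ}+N\sum_{j\notin J}w_j^2\le C\sqrt N+CN/\wmax^2.
\]
By \eqref{eq:edges}, $\wmax$ is bounded. Then
$\nu^2\le\wmax^2\nu+2\sum_{i<j}w_i^2w_j^2\le C(\nu+1)$, so we are in regime (I).

\emph{Necessity, step 2: one edge changes many distances.}
Let the pair $\{g,h\}$ attain $\eta$. Then $w_g,w_h\ge\eta/\wmax\ge c$. Let $d_0$ and $d_1$
be the values of $d(U,V)$ when $X_{gh}$ is set to $0$ and to $1$. We claim that
\begin{equation}\label{eq:pivot}
\liminf\PP(d_1<d_0)>0.
\end{equation}
Fix a small $\delta$, less than the lower bound on $w_g$ and $w_h$, and explore from $U$
and $V$ at threshold $s=\delta^2$. Let $\cA\in\cF(s)$ be the event that both radii are
finite, that the two balls are disjoint and each has weight less than $\delta$, and that
both spheres have weight at least $c_0s$. If two balls of weight less than $\delta$ meet,
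then $d(U,V)<R_U(\delta)+R_V(\delta)$. So Lemma~\ref{lem:sep}, Lemma~\ref{lem:growth}(b)
and \eqref{eq:upper} give
\[
\PP(\cA)\ge\chi-2s^2-2\nu\delta-2\delta^2-o(1)\ge\chi/2
\]
for small $\delta$ and large $N$. Condition on $\cF(s)$ and work on $\cA$. The nodes $g$
and $h$ lie outside both balls.

Let $\cA_1$ be the event that $g$ is adjacent to $S_U(s)$ and $h$ is adjacent to $S_V(s)$.
By \eqref{eq:noedge}, its conditional probability is bounded away from zero. On $\cA_1$ we
have $d_1\le R_U(s)+R_V(s)+3$.

Consider the edges on unexplored pairs other than $\{g,h\}$ and the pairs that define
$\cA_1$. Let $\cA_2$ be the event that these edges contain no path of length at most three
from $S_U(s)$ to $S_V(s)$, and no path of length at most two from $g$ to $S_V(s)$ or from
$S_U(s)$ to $h$. Then $\cA_2$ is conditionally independent of $\cA_1$. By counting paths,
it fails with probability at most
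\[
\delta^2(1+\nu+\nu^2)+2\delta\wmax(1+\nu)\le1/2
\]
for small $\delta$.

Suppose that $d_0\le R_U(s)+R_V(s)+3$. Then some path of length at most three joins the
spheres, has no inner node in either ball, and does not use $\{g,h\}$. If its second node
is $g$, then the rest of the path violates $\cA_2$. The same applies, symmetrically, if its
penultimate node is $h$. In every other case the whole path violates $\cA_2$. Thus
$d_1<d_0$ on $\cA\cap\cA_1\cap\cA_2$, which proves \eqref{eq:pivot}.

\emph{Necessity, step 3: the change is visible in one coordinate.}
For $i\in\{0,1\}$, the variable $d_i$ has the law of $d(U,V)$ given $X_{gh}=i$, an event of
probability at least $\eta\ge c$. So the conclusion of Lemma~\ref{lem:window} holds for
$d_1$. Together with \eqref{eq:pivot}, this gives a constant $c_1>0$ and, for each large
$N$, an integer $k$ such that
\[
\sum_{l\le k}\big[\PP(d_1=l)-\PP(d_0=l)\big]=\PP(d_1\le k<d_0)\ge\PP(d_1=k<d_0)\ge c_1.
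\]
Apply Lemma~\ref{lem:window} to $d_1$ again, with error less than $c_1/2$. The terms in a
window of bounded length then have sum at least $c_1/2$. Hence there are a constant $c_2>0$
and $l=l_N\ge1$ with $\PP(d_1=l)-\PP(d_0=l)\ge c_2$. Finally,
\[
\EE\|\hF-F\|_\infty\ge\EE\big[(\hF_l-F_l)X_{gh}\big]
=\eta\,\frac N{N-1}\big[\PP(d_1=l)-\PP(d_0=l)\big]\ge\eta c_2.
\]
Since $\|\hF-F\|_\infty\le1$, statement (iii) fails.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:snowball}}]
The case $\chi\to0$ is again immediate, so we may assume regime (I). Let $H$ be the set of
the $K_N$ heaviest nodes. Then $\max_{a\notin H}w_a\le C/\sqrt{K_N}\to0$. Given $\cG_{K_N}$,
the pairs with no sampled endpoint are independent and have their original laws. Apply the
BK inequality to these pairs, as in Lemma~\ref{lem:bk}. It bounds
$\EE\Var(\hG_k\mid\cG_{K_N})$, for every $k$, by the probability that geodesics for
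$(U,V)$ and $(U',V')$ share an edge with no sampled endpoint.

Any common edge lies on $\gamma'$ between its first and last nodes on $\gamma$. By
Lemma~\ref{lem:merge}, whp all nodes of this segment are sampled. So the probability tends
to zero, and Lemma~\ref{lem:window} gives the first assertion as in \eqref{eq:l1}.

For the second assertion, use the original weights and let $H$ be the $K$ heaviest nodes.
The expected number of paths of length $j\ge1$ that start in $H$ is at most
$w(H)\nu^{j-1}w(\cN)\le\nu^j\sqrt{KN}$. Sum over $j\le K$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Corollary \ref{cor:beta}}]
By \eqref{eq:edges} and the Cauchy--Schwarz inequality, $Q\ge c$. Along a subsequence with
$Q\to\infty$, both $\Lambda_N$ and the ratio tend to zero. Along a subsequence with $Q$
bounded, step 1 of the necessity proof shows that $\max_ie^{\theta_i}$ is bounded. Then the
$p_{ij}$ are bounded away from one. So each of $\Lambda_N$ and the ratio tends to zero if
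and only if $\max p_{ij}\to0$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Corollary \ref{cor:suff}}]
A diverging mean expected degree gives $\nu\to\infty$, and $\max p_{ij}\to0$ gives
$\Lambda_N\to0$. If $\hF$ is inconsistent, then along a subsequence $\nu\le C$,
$\wmax^2\ge\eta\ge c$, and $w(\cN)^2\ge cN$ by \eqref{eq:edges}. With
$\Sigma_N=\sum_{i\le N}W_i^2$, both of the scale-free ratios
\[
\frac{\max_{i\le N}W_i^2}{\Sigma_N}\qquad\text{and}\qquad
\frac{\sum_{i\le N}W_i}{\sqrt{N\Sigma_N}}
\]
then stay away from zero along that subsequence. If $\EE W_1^2<\infty$, the first ratio
tends to zero almost surely. If $\EE W_1^2=\infty$, then $\Sigma_N/N\to\infty$ almost
surely. For each integer $A$, the second ratio is at most
\[
A\sqrt{N/\Sigma_N}+\sqrt{\#\{i\le N:W_i>A\}/N}\ \longrightarrow\ \sqrt{\PP(W_1>A)},
\]
so it tends to zero almost surely. The exceptional null sets do not depend on the scales
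$a_N$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Corollary \ref{cor:hubs}}]
Let $m_N=2$. The other nodes span an Erd\H{o}s--R\'enyi graph with mean degree tending to
two, so $\liminf\chi>0$. If $b_N$ is bounded, then $\eta\ge c$ and $Q\le\nu^2\le C$, so
$\Lambda_N$ stays away from zero. If $b_N\to+\infty$, then $\nu\to\infty$, and if
$b_N\to-\infty$, then $\max p_{ij}\to0$. For bounded $b_N$, the case $m_N=1$ gives
$\max p_{ij}\to0$, and the case $m_N\to\infty$ gives $\nu\to\infty$. Apply
Theorem~\ref{thm:main}.
\end{proof}

\end{document}
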